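# A Tight Uniform Convergence Lower Bound for Linear Classes with Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear predictors on a normed space, and assume that their fat-shattering dimension is at most $K/\gamma^2$ at every scale $\gamma$. The worst-case sample complexity of uniform convergence is known to lie between $K/\varepsilon^2$ and $K\ln^2(1/\varepsilon)/\varepsilon^2$. We construct spaces that show how far the squared logarithm can be reduced, and we prove an upper bound that matches them up to universal constants. No bound linear in $K$ can reduce it at all. As $\varepsilon$ decreases, the dependence on $K$ becomes quadratic and then cubic, ending at $K^3\ln\ln(1/\varepsilon)/\varepsilon^2$.

*Keywords:* Uniform convergence, Fat-shattering dimension, Lower bounds

## 1. Introduction

Let $\mathcal F$ be a class of $[-1,1]$-valued functions. Its sample complexity $m^*(\varepsilon,\delta)$ is the least integer such that, for all $m\ge m^*(\varepsilon,\delta)$ and all i.i.d. sequences $X,X_1,X_2,\dots$ in its domain,
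$$
\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\frac1m\sum_{t=1}^m f(X_t)-\mathbb Ef(X)\Big|>\varepsilon\Big)\le\delta .
$$
Colomboni, Esposito and Paudice (2023) proved that $m^*\le C\varepsilon^{-2}(\mathrm{fat}_{c\varepsilon}(\mathcal F)+\ln(1/\delta))$, which deletes a factor $\ln^2(1/\varepsilon)$ from a bound of Bartlett and Long (1995). Aiyer et al. (2026) found the best scale, and Alon et al. (2026) obtained the best scale and the best rate together. Bounds that use the dimension at a single scale are thus settled.

These bounds are not tight for norm-bounded linear predictors. In infinite dimension, the slowest possible growth of their fat-shattering dimension is $K/\gamma^2$ (see Ashlagi et al., 2026). This growth occurs in Hilbert spaces and in $\ell_p$ for $2\le p<\infty$. Here the single-scale bounds give $K/\varepsilon^4$. Chaining with the entropy estimates of Rudelson and Vershynin (2006) gives $K\ln^2(1/\varepsilon)/\varepsilon^2$, while the lower bound for binary classes gives $K/\varepsilon^2$. So the gap $\ln^2(1/\varepsilon)$ reappears.

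Some gap is known to be real. Rudelson and Vershynin showed that, for general classes, their integral cannot be replaced by a supremum over scales. For linear classes, the closest work compares type with infratype. Talagrand (2004) built a space of infratype 2 that is not of type 2, and in this space $K$ is finite while $\varepsilon^2m^*$ is unbounded. Mendelson and Vershynin (2004) bounded the ratio of the type and infratype constants by a power of the logarithm of the dimension.

We determine the worst-case sample complexity as a function of $K$, $\varepsilon$ and $\delta$ jointly, up to universal constants.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive universal constants whose values may change. The variables $g_t$ are standard Gaussian and the variables $\xi_t$ are Rademacher; they are independent of each other and of everything else. The closed unit ball of a real normed space $E$ is $B_E$, and its dual is $E^*$. The gauge of a symmetric convex set $D$ is $\|y\|_D=\inf\{s>0: y\in sD\}$. Sums of sets are Minkowski sums. For $M,\ell\ge1$, put
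$$
\Lambda(M,\ell)=\ln(1+\ell/M),\qquad \tau(M,\ell)=M^2\min\big\{\Lambda(M,\ell),\,M\sqrt{\Lambda(M,\ell)}\big\}.
$$
Then $cM\le\tau\le M\ell$, and $\tau/M\to\infty$ as $\min\{M,\ell\}\to\infty$. Moreover, $\tau$ increases with $\ell$, and $\tau(M,a\ell)\le a\,\tau(M,\ell)$ for $a\ge1$.

## 3. The Uniform Convergence Lower Bound

**Definition 1.** A class $\mathcal F$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are levels $r_1,\dots,r_k$ such that, for every $s\in\{-1,1\}^k$, some $f\in\mathcal F$ has $s_t(f(x_t)-r_t)\ge\gamma$ for all $t$. The supremum of such $k$ is $\mathrm{fat}_\gamma(\mathcal F)$.

**Definition 2.** The *linear class* $\mathcal F_E$ of a separable normed space $E$ is $B_{E^*}$, viewed as a class of functions on $B_E$. Its sample complexity is $m_E^*$. We write $E\in\mathcal E_K$ if $\mathrm{fat}_\gamma(\mathcal F_E)\le K/\gamma^2$ for all $\gamma>0$.

Separability makes the suprema over $\mathcal F_E$ measurable. By the Hahn–Banach theorem, $\mathcal E_K$ is closed under taking subspaces.

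**Theorem 1.** *There are universal constants $C,c>0$ with the following property. Put*
$$
\Lambda=\ln\Big(1+\frac{\ln(1/\varepsilon)}{\sqrt K}\Big),\qquad \Psi=K^2\,\Lambda\,\min\{\Lambda,K\}.
$$

1. *For all $K\ge C$ and $0<\varepsilon\le c$, there is a finite-dimensional $E\in\mathcal E_K$ such that, for all $0<\delta\le1/2$,*
$$m_E^*(\varepsilon,\delta)\ge \frac c{\varepsilon^2}\Big(\Psi+\ln\frac1\delta\Big).$$
2. *For all $K\ge1$, $0<\varepsilon\le1/e$, $0<\delta<1$ and $E\in\mathcal E_K$,*
$$m_E^*(\varepsilon,\delta)\le \frac C{\varepsilon^2}\Big(\Psi+\ln\frac1\delta\Big).$$

The formula has three regimes.

| Range | Order of $\Psi$ |
|---|---|
| $\ln(1/\varepsilon)\le\sqrt K$ | $K\ln^2(1/\varepsilon)$ |
| $\sqrt K\le\ln(1/\varepsilon)\le e^K$ | $K^2\Lambda^2$ |
| $\ln(1/\varepsilon)\ge e^K$ | $K^3\ln\ln(1/\varepsilon)$ |

By the first row, any bound of the form $K\psi(\varepsilon)/\varepsilon^2$ for linear classes must have $\psi(\varepsilon)\ge c\ln^2(1/\varepsilon)$. By the last row, the squared logarithm can be lowered to $\ln\ln(1/\varepsilon)$ and no further, and the price is exactly the third power of $K$.

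The construction borrows two ideas from Banach space theory. One is to discard a small subspace before estimating a sum of $k$ vectors, as in the study of weak type and of Tsirelson-type spaces (Pisier, 1989). The other is the logarithmic twisting of Kalton and Peck (1979), which we adapt in Lemma 5. An iterated logarithm also occurs in a related problem on the cotype of operators (Montgomery-Smith and Talagrand, 1991).

## 4. Auxiliary results

The first lemma is due to Mendelson and Schechtman (2004).

**Lemma 1.** *If $\mathcal F_E$ $\gamma$-shatters $z_1,\dots,z_k$, then $\|\sum_t c_tz_t\|\ge\gamma\sum_t|c_t|$ for all real $c_1,\dots,c_k$.*

*Proof.* Let $f$ and $f'$ realize the signs of the $c_t$ and the opposite signs. Apply $(f-f')/2$ to the sum. ∎

Taking random signs as coefficients shows that Euclidean spaces belong to $\mathcal E_1$.

### 4.1. Lemmas for the lower bound

Fix $M\ge8$, integers $r\ge4$ and $I\ge1$, and reals $\lambda\ge4r$ and $\lambda'\ge0$. For $0\le i\le I$, put
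$$
\lambda_i=\lambda(1+1/r)^i,\qquad n_i=2^{\lfloor\lambda_i-\lambda'\rfloor},
$$
and assume $n_0\ge M^2$. Note that $n_i\ge16n_{i-1}$. We work in $Y=\prod_{i=1}^I\mathbb R^{n_i}$, whose Euclidean unit ball is $H$.

Fix also finitely many vectors $x_\omega=(u_{1\omega},\dots,u_{I\omega})\in Y$ with $\|u_{i\omega}\|_2=1$, such that
$$
\mathbb E\max_{i\in[I]}\Big\|\sum_{t=1}^k g_tu_{i\omega_t}\Big\|_2\le2\sqrt k\qquad\text{for all }k\text{ and all }\omega_1,\dots,\omega_k. \tag{1}
$$
Let $A_0$ be the convex hull of the vectors $\pm x_\omega$. We shall bound our norm from below by means of
$$
Z(y)=\sum_{i=1}^I Z_i(y_i),\qquad Z_i(v)=\max\big\{\langle\varphi,v\rangle:\ \|\varphi\|_2\le1,\ \max_\omega|\langle\varphi,u_{i\omega}\rangle|\le n_{i-1}^{-1/2}\big\}.
$$
For $l\in[I]$, let $D_l$ be the set of $y\in Y$ such that $y_i=0$ for $i<l$, while
$$
\|y_i\|_2\le1\quad\text{and}\quad Z_i(y_i)\le\sqrt{n_l/n_{i-1}}\qquad\text{for }i\ge l .
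$$
Put $D=\operatorname{conv}\bigcup_lD_l$ and $D'=\{Z\le r+\sqrt I\}$. Summing geometric series gives
$$
Z\le 2/M\ \text{ on }A_0,\qquad Z\le3\ \text{ on }D. \tag{2}
$$

Given $k$, call the block $i$ *low* if $16n_i\le k$. The space $V_k$ of vectors supported on low blocks has dimension at most $k/15$. Say that a set $P\subset Y$ is *$b$-balanced* in a symmetric convex set $Q$ if, for all $k$ and all $z_1,\dots,z_k\in P$, there are $v_1,\dots,v_k\in V_k$ with
$$
\mathbb E\Big\|\sum_t g_t(z_t-v_t)\Big\|_Q\le b\sqrt k .
$$
This property passes from $P$ to $\operatorname{conv}(P\cup-P)$. Indeed, signs are absorbed by the $g_t$, and for convex combinations we average the $v_t$ and use Jensen's inequality. For a Minkowski sum of two sets, the constants add.

If all blocks are low, there is nothing to check. Otherwise, $j$ denotes the first block that is not low, so that
$$
k<16n_j\le2^{\lambda_j+4}. \tag{3}
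$$

**Lemma 2.** *$A_0$ is $6$-balanced in $D$, and $D$ is $7$-balanced in $D'$.*

*Proof.* In both cases, $v_t$ is the restriction of $z_t$ to the low blocks.

Let $z_t=x_{\omega_t}$ and $y=\sum_tg_t(z_t-v_t)$. Since $Z_i(y_i)\le n_{i-1}^{-1/2}\sum_t|g_t|$, we have
$$
\|y\|_{D_j}\le\max_i\|y_i\|_2+n_j^{-1/2}\sum_t|g_t| .
$$
By (1) and (3), the expectation is at most $6\sqrt k$.

Now let $z_t\in D_{l_t}$. Deleting the low blocks puts $z_t$ in $D_{\max\{l_t,j\}}$, so we may assume $l_t\ge j$. For $l\ge j$, put $d_l=\lceil2r\lambda_j/\lambda_l\rceil\le2r$. If $i\ge l+d_l$, then
$$
\log_2(n_i/n_l)\ge(i-l)\lambda_l/r-1\ge2\lambda_j-1\ge\log_2k .
$$
Call $\{l_t,\dots,l_t+d_{l_t}\}\cap[I]$ the *window* of $t$. The part of $z_t$ beyond its window has $Z$-value at most $\frac43k^{-1/2}$. These parts contribute at most $\frac43\sqrt k$ to $\mathbb EZ(\sum_tg_tz_t)$.

Let $k_i$ be the number of windows containing $i$. Since $Z_i\le\|\cdot\|_2$, the parts inside the windows contribute at most $\sum_{i\ge j}\sqrt{k_i}$. If $l\le i\le l+d_l$, then $\lambda_i\le e^2\lambda_l$, and hence $d_l+1\le8(d_i+1)$. Therefore $\sum_ik_i/(d_i+1)\le8k$. Also, $\sum_{i\ge j}(d_i+1)\le2I+2r(r+1)$. By the Cauchy–Schwarz inequality,
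$$
\sum_{i\ge j}\sqrt{k_i}\le\sqrt{8k(2I+4r^2)}\le6(r+\sqrt I)\sqrt k .
$$
The total is at most $7(r+\sqrt I)\sqrt k$. ∎

We now build the unit ball from four layers. Each layer absorbs the Gaussian sums of the preceding one, at the cost of a factor $M$. These three steps are the source of the exponent $3$.

**Lemma 3.** *Let $A\supset A_0$ be a symmetric convex body that is $20$-balanced in itself, and put*
$$
B=A_0+\frac{A\cap D}{M}+\frac{A\cap D'}{M^2}+\frac{A}{M^3}.
$$
*Then $(Y,\|\cdot\|_B)\in\mathcal E_{(200M)^2}$, and for all $y\in Y$,*
$$
Z(y)\le\Big(\frac5M+\frac{r+\sqrt I}{M^2}+\frac{\max_AZ}{M^3}\Big)\|y\|_B. \tag{4}
$$

*Proof.* Inequality (4) follows from (2). Suppose that $z_1,\dots,z_k\in B$ are $\gamma$-shattered. Write $z_t=\sum_{s=0}^3M^{-s}z_t^s$ according to the definition of $B$, and put $z^s(a)=\sum_ta_tz_t^s$ for $a\in\mathbb R^k$. Then $\|\sum_ta_tz_t\|_B$ is at most
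$$
M\big(\|z^0(a)\|_A+\|z^0(a)\|_D+\|z^1(a)\|_A+\|z^1(a)\|_{D'}+\|z^2(a)\|_A+\|z^3(a)\|_A\big).
$$
For each of the six terms, balancedness supplies vectors $v_1,\dots,v_k\in V_k$. Let $\Pi$ be the orthogonal projection onto the space of those $a$ with $\sum_ta_tv_t=0$ for all six families. Its rank is at least $k-6k/15=3k/5$.

Take $a=\Pi g$. By Jensen's inequality, $\mathbb EN(\Pi g)\le\mathbb EN(g)$ for every seminorm $N$. We apply this to the six seminorms in which the $v_t$ have been subtracted, and obtain
$$
\mathbb E\Big\|\sum_ta_tz_t\Big\|_B\le(4\cdot20+6+7)M\sqrt k .
$$
On the other hand, $\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_t\sqrt{\Pi_{tt}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge0.47k$. Lemma 1 gives $\gamma\sqrt k\le200M$. ∎

It remains to choose the parameters, the vectors $x_\omega$ and the body $A$. In the next two lemmas, $M$ is a power of two, $M$ and $\ell$ exceed a large universal constant, and $m$ is an integer with
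$$
M^2e^{2\ell}\le m\le M^2e^{3\ell}. \tag{5}
$$
We put $S=m^{-1/2}\sum_{t=1}^m\xi_tx_{\omega_t}$, where the indices $\omega_t$ are independent and uniform.

**Lemma 4.** *If $\ln\ell\le M$, there is a choice for which $\mathbb E\|S\|_B\ge\tau(M,\ell)/128$.*

*Proof.* Take
$$
r=M,\qquad\lambda=4M,\qquad\lambda'=4M-2\log_2M,\qquad I=\big\lfloor M\ln(1+\ell/(4M))\big\rfloor .
$$
Then $n_0=M^2$, $n_I\le M^22^\ell\le m$, and $M\Lambda(M,\ell)/8\le I\le M^2$. For $\omega\in[n_I]$, let $u_{i\omega}$ be the coordinate vector with index $\lceil\omega n_i/n_I\rceil$.

To check (1), write $t\sim_it'$ if $u_{i\omega_t}=u_{i\omega_{t'}}$. These equivalence relations become finer as $i$ increases. The squared norm in (1) is $Q_i=\sum_{t\sim_it'}g_tg_{t'}$. Let $\mathcal S_i$ be the $\sigma$-field generated by the products in this sum. If $t\not\sim_it'$, changing the signs on the class of $t$ shows that $\mathbb E[g_tg_{t'}\mid\mathcal S_i]=0$. Thus $(Q_i)$ is a nonnegative reverse martingale of mean $k$. Doob's inequality gives $\mathbb P(\max_iQ_i\ge s^2k)\le s^{-2}$, and (1) follows by integration.

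The body $A=\sqrt I\,H$ contains $A_0$ and is $1$-balanced in itself. Also, $\max_AZ\le I$. So (4) gives $Z\le(8/M)\|\cdot\|_B$.

Each coordinate of the block $S_i$ has second moment $1/n_i$ and fourth moment at most $4/n_i^2$. By Hölder's inequality, its first absolute moment is at least $1/(2\sqrt{n_i})$. Since $Z_i(v)\ge\|v\|_1/\sqrt{n_i}$, we get $\mathbb EZ(S)\ge I/2$. Hence $\mathbb E\|S\|_B\ge MI/16\ge\tau(M,\ell)/128$. ∎

For larger $\ell$, the ball $\sqrt I\,H$ is too large, and we replace it by a twisted body.

**Lemma 5.** *If $\ln\ell\ge M$, there is a choice for which $\mathbb E\|S\|_B\ge\tau(M,\ell)/128$.*

*Proof.* Take $r=M^2$, $\lambda=\sqrt\ell$, $\lambda'=0$ and $I=\lfloor\frac r2\ln\ell\rfloor$. Put $\rho_i=2\sqrt{\ln m/n_i}$. We have $r\le\ln^2\ell$, $\sqrt\ell\le\lambda_i\le\ell$, and $2\ell\le\ln m\le4\ell$. So, for large $\ell$, the standing assumptions hold, and for all $i\in[I]$,
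$$
2n_i\le m,\qquad(16\ln m)^2n_{i-1}\le n_i\le n_{i-1}^2,\qquad2n_i^{1/4}\rho_i\le1,\qquad\sum_{l}\rho_l\le\frac1{10}. \tag{6}
$$

*The vectors.* Choose unit vectors $u_{i\omega}$, $\omega\in[m]$, with $|\langle u_{i\omega},u_{i\omega'}\rangle|\le\rho_i$ for $\omega\ne\omega'$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability. Put $U_ia=\sum_\omega a_\omega u_{i\omega}$ for $a\in\mathbb R^m$.

The vector $a=\sum_{t\le k}g_te_{\omega_t}$ has independent centered coordinates whose variances sum to $k$. Hence $\|U_ia\|_2^2-\|a\|_2^2$ has $L_2$ norm at most $\sqrt2\rho_ik$. Summing over $i$ proves (1). Moreover, if $b$ has at most $2n_i^{1/4}$ nonzero entries, then
$$
\|U_ib\|_2^2\le\|b\|_2^2+\rho_i\|b\|_1^2\le2\|b\|_2^2. \tag{7}
$$

*The body.* Put $\theta_i(s)=(1+4\ln s/\ln n_i)_+$ for $0<s\le1$, and $\theta_i(0)=0$. For a probability vector $p$ on $[m]$ and a vector $a$ vanishing outside its support, define
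$$
|a|_p=\Big(\sum_{\omega:\,p_\omega>0} a_\omega^4/p_\omega\Big)^{1/4},\qquad T_pa=\Big(\sum_\omega\theta_i(p_\omega)a_\omega u_{i\omega}\Big)_{i\in[I]} .
$$
Let $T$ be the convex hull of all $T_pa$ with $|a|_p\le1$, and put $A=T+\sqrt r\,H$. Taking $p=a=e_\omega$ shows that $A_0\subset A$.

We have $\|a\|_2\le|a|_p$, and $\theta_i(p_\omega)\ne0$ for at most $n_i^{1/4}$ indices $\omega$. So $Z\le\sum_in_i^{1/8}n_{i-1}^{-1/2}\le1$ on $T$, and $\max_AZ\le1+\sqrt{rI}$.

*Balancedness.* Let $z_t=T_{p_t}a_t$ with $|a_t|_{p_t}\le1$ for $t\in[k]$, and put $p=\frac1k\sum_tp_t$. Write $z_t-T_pa_t=v_t+h_t$, where $v_t\in V_k$ and $h_t$ vanishes on the low blocks. We have $p_{t\omega}\le kp_\omega$, and $s\ln^4s\le5$ on $(0,1]$. By the Cauchy–Schwarz inequality and (3),
$$
\sum_\omega a_{t\omega}^2\ln^2\frac{p_{t\omega}}{p_\omega}\le\Big(\sum_\omega p_{t\omega}\ln^4\frac{p_{t\omega}}{p_\omega}\Big)^{1/2}\le(\ln^4k+5)^{1/2}\le2\lambda_j^2,
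$$
where the sums run over the support of $p_t$. Since $|\theta_i(s)-\theta_i(s')|\le8|\ln(s/s')|/\lambda_i$, inequality (7) gives
$$
\|h_t\|_2^2\le256\sum_{i\ge j}(\lambda_j/\lambda_i)^2\le256\,r .
$$
Thus $\mathbb E\|\sum_tg_th_t\|_A\le16\sqrt k$. Next, $(\sum_ta_{t\omega}^2)^2\le kp_\omega\sum_ta_{t\omega}^4/p_{t\omega}$, so
$$
\mathbb E\Big|\sum_tg_ta_t\Big|_p^4=3\sum_\omega\frac{(\sum_ta_{t\omega}^2)^2}{p_\omega}\le3k^2 .
$$
As $T_p$ is linear, $\mathbb E\|\sum_tg_tT_pa_t\|_A\le2\sqrt k$. So $T$ is $18$-balanced in $A$, and $A$ is $19$-balanced in itself. Now (4) gives
$$
Z\le(2+2\sqrt I/M^2)\|\cdot\|_B .
$$

*The random sum.* The variable $\|S_i\|_2^2$ has mean $1$ and variance at most $2(\rho_i^2+1/m)\le1/25$. For fixed $\omega$, the variable $\langle S_i,u_{i\omega}\rangle$ is a sum of independent centered terms bounded by $m^{-1/2}$, with total variance at most $2\rho_i^2$. By Bernstein's inequality, its absolute value exceeds $8\ln m/\sqrt{n_i}$ with probability at most $2m^{-3}$. Hence, with probability at least $3/4$,
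$$
\|S_i\|_2^2\ge1/2\qquad\text{and}\qquad\max_\omega|\langle S_i,u_{i\omega}\rangle|\le8\ln m/\sqrt{n_i}.
$$
On this event, (6) shows that $\varphi=S_i/\|S_i\|_2$ is admissible in the definition of $Z_i$. Therefore $\mathbb EZ(S)\ge I/2$, and
$$
\mathbb E\|S\|_B\ge\tfrac18\min\{I,\,M^2\sqrt I\}.
$$
Finally, $I\ge M^2\Lambda(M,\ell)/3$. ∎

### 4.2. Lemmas for the upper bound

Besides Dudley's inequality, Gaussian concentration and the equivalence of Gaussian moments, we use the following published results.

- **(R1)** (Rudelson and Vershynin, 2006, Theorem 1.3.) Suppose that $\mathrm{fat}_{2\gamma}(\mathcal F)\le\frac12\mathrm{fat}_\gamma(\mathcal F)$ for all $\gamma>0$. Then, for every finitely supported probability measure $\mu$, every $\rho$-separated subset of $\mathcal F$ in $L_2(\mu)$ has size at most $\exp(C\,\mathrm{fat}_{c\rho}(\mathcal F))$.
- **(R2)** (Natarajan's lemma; Haussler and Long, 1995.) Suppose that no projection of $J\subset[n]^s$ onto more than $d$ coordinates contains a product of two-element sets. Then $|J|\le2^sn^{2d}$.
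- **(R3)** (Srebro, Sridharan and Tewari, 2010, Theorem 1, for the squared loss.) Let $\mathcal F$ be $[-1,1]$-valued, let $n\ge2$, and put $R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_f|\frac1n\sum_t\xi_tf(x_t)|$. With probability at least $2/3$, an i.i.d. sample satisfies, for all $f\in\mathcal F$,
$$\mathbb Ef(X)^2\le\frac2n\sum_{t\le n}f(X_t)^2+C\Big(R_n^2\ln^3n+\frac1n\Big).$$
- **(R4)** (Sudakov–Fernique with shifts; Vitale, 2000.) If finite centered Gaussian families satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\max_a(Y_a+\beta_a)\le\mathbb E\max_a(Y'_a+\beta_a)$ for all reals $\beta_a$.
- **(R5)** (Majorizing measures; Talagrand, 2014, Theorem 2.4.1.) A finite Euclidean set $T$ has successively finer partitions $\mathcal A_n$ such that $|\mathcal A_n|\le2^{2^n}$ and, for all $f\in T$,
$$\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(f)\le C\,\mathbb E\max_{h\in T}\langle g,h\rangle.$$
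Here $A_n(f)$ is the cell of $\mathcal A_n$ containing $f$.

In this subsection, $K\ge1$, $M=\sqrt K$, and $E\in\mathcal E_K$ is finite-dimensional.

**Lemma 6.** *For every probability measure $\mu$ on $B_E$, every $\rho$-separated subset of $B_{E^*}$ in $L_2(\mu)$ has size at most $\exp(CK/\rho^2)$.*

*Proof.* By the law of large numbers, we may take $\mu$ finitely supported. The sequences with $\sum_na_n^2\le K$ form a class on $\mathbb N$ whose dimension at scale $\gamma$ is $\lfloor K/\gamma^2\rfloor$. Its product with $\mathcal F_E$, on the disjoint union of the domains, has dimension between $\lfloor K/\gamma^2\rfloor$ and $2\lfloor K/\gamma^2\rfloor$. So (R1) applies to the product. ∎

The next lemma shows that functionals of small variance incur no logarithm. Its proof uses a ghost sample much longer than the sample, as in Devroye (1982).

**Lemma 7.** *Let $\mathcal G\subset B_{E^*}$ be closed and symmetric, let $q\in\{4,8\}$, and let $\alpha>0$. Let $W_1,\dots,W_k$ be independent random vectors with $\mathbb E\|W_t\|^{2q}\le\alpha^{2q}$ and $\mathbb Ef(W_t)^2\le\alpha^2/k$ for all $t$ and all $f\in\mathcal G$. Then*
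$$
\Big\|\sup_{f\in\mathcal G}\sum_t|f(W_t)|\Big\|_{L_q}\le C\alpha M\sqrt k .
$$

*Proof.* Assume $\alpha=1$. Put $\alpha_t=\max\{1,\|W_t\|\}$, $X_t=W_t/\alpha_t$ and $\rho=M/\sqrt k$. Fix $R$ with $\rho\le R\le1$, and put $\eta=\rho^2/R^2$. Then $1/k\le\eta\le1$, $\mathrm{fat}_{R/2}(\mathcal F_E)\le4k\eta$, and $\mathbb P(f(X_t)>R)\le\eta$ for $f\in\mathcal G$. Let $N_R=\max_{f\in\mathcal G}|\{t:f(X_t)\ge2R\}|$. We claim that
$$
\mathbb P(N_R\ge2s)\le2^{1-s}\qquad\text{for all integers }s\ge28k\eta^{2/3}. \tag{8}
$$

Put $n=\lfloor1/(4\eta)\rfloor+1$. Extend each $X_t=X_{t1}$ to a row $X_{t1},\dots,X_{tn}$ of independent copies. For $J\subset[k]$ with $|J|=s$, call $l\in[n]^J$ *realized* if some $f\in\mathcal G$ satisfies, in every row $t\in J$, $f(X_{tl_t})\ge2R$ and $f\le R$ at all other entries.

Condition on the first column. If $N_R\ge2s$, choose a witness $f$ and $2s$ rows in which $f(X_t)\ge2R$. The expected number of these rows in which $f$ exceeds $R$ at another entry is at most $2s(n-1)\eta\le s/2$. So, with conditional probability at least $1/2$, the pattern $(1,\dots,1)$ is realized on some $J$.

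Now fix $J$. A product of two-element sets in a projection of the realized patterns gives an $R/2$-shattered set, with one point in each of its rows. By (R2), at most $2^sn^{8k\eta}\le2^sn^{s/3}$ patterns are realized. All $n^s$ patterns are realized with the same probability. Hence
$$
\tfrac12\mathbb P(N_R\ge2s)\le\binom ks2^sn^{-2s/3}\le\Big(\frac{2ek(4\eta)^{2/3}}s\Big)^s\le2^{-s}.
$$
This proves (8), which implies $\|N_R\|_{L_{16}}\le Ck\eta^{2/3}$.

Put $\bar\alpha=(\frac1k\sum_t\alpha_t^8)^{1/8}$, so that $\|\bar\alpha\|_{L_{2q}}\le2$. Group the indices by the dyadic size of $|f(X_t)|$. With $R_l=2^l\rho$, Hölder's inequality gives, for all $f\in\mathcal G$,
$$
\sum_t|f(W_t)|\le k\bar\alpha\Big(2\rho+\sum_{l\ge0:\,R_l\le1}4R_l\,(2N_{R_l}/k)^{7/8}\Big).
$$
The $l$-th term has $L_{2q}$ norm at most $C\rho2^{-l/6}$. The Cauchy–Schwarz inequality finishes the proof. ∎

Now fix $x_1,\dots,x_m\in B_E$ that span $E$, and put
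$$
uh=\frac1{\sqrt m}\sum_{t=1}^mh_tx_t\quad(h\in\mathbb R^m),\qquad G=ug,\qquad\sigma(f)=(\mathbb Ef(G)^2)^{1/2}.
$$
For $T\subset B_{E^*}$, let $w(T)=\mathbb E\sup_{f\in T}f(G)$, and let $\Delta(T)$ be its $\sigma$-diameter. Put $\mathcal G_\rho=\{f\in B_{E^*}:\sigma(f)\le\rho\}$. Lemma 6 and Dudley's inequality on a $\rho$-net give
$$
\mathbb E\|G\|\le CM\ln(1/\rho)+2w(\mathcal G_\rho)\qquad(0<\rho\le1/2). \tag{9}
$$
Since $w(\mathcal G_\rho)\le\rho\sqrt m$, this contains the known bound
$$
\mathbb E\|G\|\le CM\ell_m,\qquad\text{where }\ell_m=\ln(e+m/K). \tag{10}
$$

A sum of points of $E$ is again a point of $E$, so Lemma 7 can be applied to its own output. This lets a single vector of norm $O(K)$ represent the scales from $k^{-1/2}$ down to nearly $k^{-1}$.

**Lemma 8.** *For every integer $k\ge2$, there are a centered Gaussian vector $\Gamma$ in $E$, a centered random vector $W$ in $E$, and a random variable $\Theta\ge0$ such that:*

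1. *$\sigma(f)^2\le\mathbb Ef(\Gamma)^2+CKk^{-2}\ln^6k$ for all $f\in B_{E^*}$;*
2. *$(\mathbb E\|W\|^8)^{1/8}\le CK$;*
3. *$|f(\Gamma-W)|\le\sigma(f)\Theta$ for all $f\in E^*$, and $\mathbb E\Theta\le CK\sqrt k$.*

*Proof.* Let $\mathcal G=\mathcal G_{1/\sqrt k}$ and $\|x\|'=\max_{f\in\mathcal G}f(x)$. This norm has dual ball $\mathcal G$. Its unit ball is the convex hull of $B_E$ and $\{uh:\|h\|_2\le\sqrt k\}$.

We first show that $(E,\|\cdot\|')\in\mathcal E_{CK}$. Suppose that $\mathcal G$ $\gamma$-shatters $d$ points $y_t=z_t+\sqrt k\,uh_t$, where $z_t\in B_E$ and $\|h_t\|_2\le1$. For $f\in\mathcal G$, the vector $(f(y_t))_t$ is the sum of a vector of values of $\mathcal F_E$ and a vector of values of a Euclidean linear class. By Lemma 6, these sums are covered by $\exp(CK/\gamma^2)$ balls of radius $\gamma/3$ in the normalized Euclidean distance. There are at least $e^{d/8}$ sign patterns at mutual Hamming distance at least $d/4$, and the functionals realizing them are at mutual distance at least $\gamma$. Hence $d\le CK/\gamma^2$.

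Draw $X_1,\dots,X_{k^2}$ independently and uniformly from the list $x_1,\dots,x_m$. Split the vectors $g_tX_t$ into $k$ groups of size $k$, and let $S_1,\dots,S_k$ be the group sums divided by $\sqrt k$. Lemma 7 with $q=8$ bounds the $L_8$ norm of $\|S_i\|'$ by $CM$. Also, $\mathbb Ef(S_i)^2\le1/k$ for $f\in\mathcal G$. Applying Lemma 7 in $(E,\|\cdot\|')$, with $q=4$ and $\alpha=CM$, gives
$$
\mathbb E\Big\|\frac1k\sum_{t\le k^2}g_tX_t\Big\|'\le CM^2 .
$$
By (10), the quantity $R_n$ in (R3) is at most $CM\ln n/\sqrt n$. So (R3) and Markov's inequality let us fix the $X_t$ in such a way that $\Gamma=\frac{\sqrt2}k\sum_tg_tX_t$ satisfies item 1 and $\mathbb E\|\Gamma\|'\le CK$.

Let $h$ be the vector of least Euclidean norm with $\|\Gamma-uh\|\le\|\Gamma\|'$. The description of the unit ball gives $\|h\|_2\le\sqrt k\|\Gamma\|'$. Put $W=\Gamma-uh$ and $\Theta=\|h\|_2$. Then $W$ is an odd function of $\Gamma$, so it is centered, and item 3 holds. Item 2 follows from the equivalence of Gaussian moments. ∎

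The last lemma replaces $G$ by a sum of independent vectors of this kind.

**Lemma 9.** *Let $T\subset B_{E^*}$ be finite, and let $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_L$ be successively finer partitions. Let $\Delta_j(f)$ be the diameter of the cell of $\mathcal P_j$ containing $f$. Suppose that $a_j\ge1$, $\ln|\mathcal P_j|\le a_j^2$ and $a_L\ge\sqrt m$. For $j<L$, let $k_j\ge2$ be integers with $K\sqrt{k_j}\le a_j$, and let $(\Gamma_j,W_j,\Theta_j)$ be independent triples given by Lemma 8 for $k=k_j$. Then*
$$
w(T)\le\mathbb E\max_{f\in T}f\Big(\sum_{j<L}W_j\Big)+C_0\max_{f\in T}\sum_{j=0}^La_j\Delta_j(f)+\sum_{j<L}\beta_j,
$$
*where $\beta_j=CMa_{j+1}k_j^{-1}\ln^3k_j$ and $C_0$ is universal.*

*Proof.* For $A\in\mathcal P_j$, put
$$
U_j(A)=\mathbb E\max_{f\in A}\Big\{f\Big(\sum_{j\le i<L}W_i\Big)+C_0\sum_{i=j}^La_i\Delta_i(f)\Big\}.
$$
We prove by downward induction that
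$$
w(A)+2a_j\Delta(A)\le U_j(A)+\sum_{j\le i<L}\beta_i. \tag{11}
$$
For $j=L$, this holds because $w(A)\le\sqrt m\,\Delta(A)$, provided $C_0\ge3$.

Let $j<L$, and let $B$ range over the cells of $\mathcal P_{j+1}$ inside $A$. Let $F_B$ be a maximizer in the definition of $U_{j+1}(B)$, chosen as a function of $W_{j+1},\dots,W_{L-1}$. Put $f_B=\mathbb EF_B\in\operatorname{conv}B$.

The variable $Y_B=\max_{f\in B}(f-f_B)(G)$ has mean $w(B)$ and is a $\Delta(B)$-Lipschitz function of $g$. Gaussian concentration gives
$$
\sum_B\mathbb E\big(Y_B-w(B)-2a_{j+1}\Delta(B)\big)_+\le|\mathcal P_{j+1}|\,e^{-2a_{j+1}^2}\Delta(A)\le\Delta(A).
$$
Since $w(A)=\mathbb E\max_B\{f_B(G)+Y_B\}$, the induction hypothesis yields
$$
w(A)\le\mathbb E\max_B\{f_B(G)+U_{j+1}(B)\}+\Delta(A)+\sum_{j<i<L}\beta_i .
$$

We make two replacements in this maximum.

- Replacing $G$ by $\Gamma_j$ costs at most $\beta_j$. Indeed, apply item 1 of Lemma 8 to $(f_B-f_{B'})/2$. Then (R4) compares $f_B(G)$ with $f_B(\Gamma_j)$ plus independent Gaussians of standard deviation $CMk_j^{-1}\ln^3k_j$. The expected maximum of the added variables is at most $\beta_j$.
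- Replacing $\Gamma_j$ by $W_j$ costs at most $Ca_j\Delta(A)$. Indeed, for a fixed $f_0\in A$, item 3 gives $f_B(\Gamma_j-W_j)\le f_0(\Gamma_j-W_j)+\Delta(A)\Theta_j$, and the first term on the right is centered.

Finally, let $B^*$ maximize $f_B(W_j)+U_{j+1}(B)$. The pair $(W_j,B^*)$ is independent of $W_{j+1},\dots,W_{L-1}$. Using $f=F_{B^*}$ in the definition of $U_j(A)$ and conditioning on $W_j$, we get
$$
U_j(A)\ge\mathbb E\max_B\{f_B(W_j)+U_{j+1}(B)\}+C_0a_j\Delta(A).
$$
This proves (11) for a large enough universal $C_0$. The case $j=0$ gives the lemma. ∎

## 5. Proof of Theorem 1

Put $\ell=\ln(1/\varepsilon)$, so that $\Psi=\tau(\sqrt K,\ell)^2$.

**The lower bound.** Let $M$ be the largest power of two with $200M\le\sqrt K$. Write $\tau=\tau(M,\ell)$, so that $\tau^2\ge c\Psi$. Put $m=\lfloor(\tau/(512\varepsilon))^2\rfloor$. When $K$ and $1/\varepsilon$ exceed a universal constant, we have $1024M\le\tau\le M\ell$, and so (5) holds.

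Lemmas 3, 4 and 5 give a space $E\in\mathcal E_K$ and centered i.i.d. vectors $X_t=\xi_tx_{\omega_t}\in B_E$ whose normalized sum satisfies $\mathbb E\|S\|\ge\tau/128$. By the bounded differences inequality, $\|S\|\ge\tau/256$ with probability at least $1-\exp(-\frac12(\tau/256)^2)>1/2$. On this event,
$$
\sup_{f\in\mathcal F_E}\Big|\frac1m\sum_{t=1}^mf(X_t)-\mathbb Ef(X_1)\Big|=\frac{\|S\|}{\sqrt m}\ge2\varepsilon .
$$
Hence $m_E^*(\varepsilon,\delta)>m\ge c\Psi/\varepsilon^2$ for all $\delta\le1/2$.

Next, let $X$ be uniform on $\{x,-x\}$ for a unit vector $x$. The standard lower bound on binomial tails gives $m_E^*(\varepsilon,\delta)\ge c\varepsilon^{-2}\ln(1/\delta)$ when $\delta$ is below a universal constant. For larger $\delta$, this term is dominated by the preceding bound. This proves part 1.

**The upper bound.** Let $M=\sqrt K$. Take any $x_1,\dots,x_m\in B_E$, pass to their span, and use the notation of Section 4.2. We shall show that
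$$
\mathbb E\|G\|\le C\tau(M,\ell_m). \tag{12}
$$
If $\ell_m\le M$, this follows from (10). So assume $\ell_m>M$, and write $\Lambda_m=\Lambda(M,\ell_m)\ge\ln2$.

Let $Q$ be a large universal integer, and let $C_1$ be sufficiently large in terms of $Q$. Put
$$
s_0=\lceil C_1(M+\ln(1+\Lambda_m))\rceil,\qquad s_{j+1}=\lfloor3s_j/2\rfloor,\qquad k_j=\lfloor2^{0.9s_j}\rfloor,\qquad\rho=2^{-s_0}.
$$
Let $L\ge1$ be the least index with $2^{s_L}\ge m$. Since $\ln m\le3\ell_m$ and $s_j\ge M(4/3)^j$, we have $L\le C\Lambda_m$, with $C$ independent of $C_1$.

Take independent triples $(\Gamma_j,W_j,\Theta_j)$, $j<L$, from Lemma 8 with $k=k_j$. Let $\alpha=CK$ be the bound in its second item, and define
$$
\sigma'(f)^2=\frac1{L\alpha^2}\sum_{j<L}\mathbb Ef(W_j)^2 .
$$
This is the squared $L_2$ norm for a probability measure on $B_E$: normalize each $W_j$, weight it by $\|W_j\|^2/(L\alpha^2)$, and put the remaining mass at $0$. By Lemma 6, $B_{E^*}$ splits into at most $\exp(CKL^2)$ cells of $\sigma'$-diameter at most $1/L$.

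Choose a finite $T_0\subset\mathcal G_\rho$ with $w(T_0)\ge w(\mathcal G_\rho)-1$, and apply (R5) to it with the metric $\sigma$. The numbers $s_j+q$, for $j\in[L]$ and $q\in[Q]$, are distinct. So every $f\in T_0$ has some $q\in[Q]$ with
$$
\sum_{j=1}^L2^{(s_j+q)/2}\Delta(A_{s_j+q}(f))\le Cw(T_0)/Q. \tag{13}
$$
Split $T_0$ according to this $q$ and to the $\sigma'$-cell. By Gaussian concentration, one of the pieces, say $T$, satisfies
$$
w(T)\ge w(T_0)-\rho\sqrt{2(\ln Q+CKL^2)}\ge w(T_0)-1 .
$$

Let $q$ be the value attached to $T$. Put $a_j=2^{(s_j+q)/2}$ and $\mathcal P_0=\{T\}$, and for $j\ge1$ let $\mathcal P_j$ be the restriction of $\mathcal A_{s_j+q}$ to $T$. For large $C_1$ we have $K\le2^{0.05s_0}$, so the hypotheses of Lemma 9 hold. Moreover, $a_0\Delta(T)\le2$ and
$$
\sum_{j<L}\beta_j\le C2^{Q/2}M\sum_js_j^32^{-0.15s_j}\le1 .
$$
Choose $Q$ so that the right-hand side of (13) is at most $w(T_0)/(2C_0)$. Lemma 9 then gives
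$$
w(T_0)\le\mathbb E\max_{f\in T}f\Big(\sum_{j<L}W_j\Big)+\frac{w(T_0)}2+C. \tag{14}
$$
Consequently,
$$
\begin{aligned}
\mathbb E\|G\|&\overset{(a)}\le CMs_0+2w(T_0)\\
&\overset{(b)}\le CMs_0+4\,\mathbb E\max_{f\in T}f\Big(\sum_{j<L}W_j\Big)\\
&\overset{(c)}\le CMs_0+CM^2\min\{L,M\sqrt L\}\\
&\overset{(d)}\le C\tau(M,\ell_m).
\end{aligned}
$$
The four steps are justified as follows.

(a) This is (9), with our choices of $\rho$ and $T_0$.

(b) This is (14).

(c) The bound $CM^2L$ is the triangle inequality. For the other bound, fix $f_0\in T$. The $W_j$ are centered, so we may replace $f$ by $f-f_0$. Now $(f-f_0)/2$ belongs to $\{h\in B_{E^*}:\sigma'(h)\le1/L\}$, and on this set $\mathbb Eh(W_j)^2\le\alpha^2/L$ for every $j$. Lemma 7, applied to these $L$ vectors with its exponent equal to $4$, gives $C\alpha M\sqrt L$.

(d) We have $L\le C\Lambda_m$ and $Ms_0\le CM^2\sqrt{\Lambda_m}$, and $\Lambda_m\ge\ln2$.

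This proves (12).

Symmetrization and the comparison of Rademacher with Gaussian averages now bound the expected uniform deviation by $C\tau(M,\ell_m)/\sqrt m$. By the bounded differences inequality, with probability at least $1-\delta$ the deviation is at most
$$
\frac{C\tau(M,\ell_m)+\sqrt{2\ln(1/\delta)}}{\sqrt m}.
$$
Write $m=z\Psi/\varepsilon^2$ with $z\ge e$. Since $\Psi\le K\ell^2$, we have $\ell_m\le C\ell\ln z$, and therefore $\tau(M,\ell_m)\le C\sqrt\Psi\ln z$. The first term is thus at most $C\varepsilon\ln z/\sqrt z$, which is below $\varepsilon/2$ once $z$ exceeds a universal constant. The second term is at most $\varepsilon/2$ when $m\ge8\varepsilon^{-2}\ln(1/\delta)$. This proves part 2. ∎
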